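# Worst-case convergence exponents of the Gibbs sampler for models given by tame formulas

Claude

*Autonomous unpublished manuscript*

**Summary.** We study the deterministic-scan Gibbs sampler for posterior densities that are definable in an o-minimal structure. This class contains every density written with polynomials, powers, exponentials, logarithms and indicators of inequalities. The sampler is assumed to be ergodic.

If the posterior has a bounded density with respect to a definable product distribution, then the mean total variation error after $k$ sweeps is $O(k^{-1/2})$, up to a power of $\log k$. The exponent $1/2$ is the same for every such model in every dimension, and it cannot be improved. For a density in $L^q$ the best exponent is $(1-1/q)/2$. For algebraic models, which include the usual conjugate hierarchies, propriety of the posterior already implies a polynomial rate. The constants in these results depend on the posterior and are not explicit. We also give a bound that is uniform in the data, for convergence from warm starts to a mixture of boundedly many local equilibria.

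## 1. Introduction.

Rosenthal (1996) studied the Gibbs sampler for the hierarchical model behind James-Stein estimation, and found two kinds of behaviour. For some priors the sampler converges at an explicit rate. For others it does not converge, because the posterior is improper. He hoped that rigorous rates would eventually be available for much more complicated models.

Progress has mostly come one family of models at a time (e.g. Jones and Hobert, 2004; Román and Hobert, 2012; Yang and Rosenthal, 2023). The general theorems require information about the shape of the posterior. They assume convexity or log-concavity (Ascolani, Lavenant and Zanella, 2024; Kook and Vempala, 2026), asymptotic normality (Ascolani and Zanella, 2024), or a functional inequality supplied in advance (Goyal, Deligiannidis and Kantas, 2025; Andrieu and Power, 2026).

We ask what can be guaranteed without such information. Geometric convergence can fail in simple examples (Roberts and Rosenthal, 1998; Papaspiliopoulos and Roberts, 2008). For arbitrary densities there is no rate at all: Bélisle (1998) showed that convergence can be slower than any given sequence, even for the uniform distribution on a bounded connected open set. Statistical models, however, are given by finite formulas. We show that this fact, in the precise form of o-minimality, fixes the worst possible exponent.

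The main result (Theorem 5) concerns an ergodic Gibbs sampler in dimension $d$, with any blocking. If the posterior is definable and has a bounded density with respect to a definable product distribution, the mean error after $k$ sweeps is at most
$$C\,k^{-1/2}(\log k)^{1+d/2}.$$
This covers any bounded definable likelihood with independent definable proper priors. The posterior may be multimodal, discontinuous, non-identified or heavy-tailed. A uniform distribution in the plane attains the exponent (Proposition 6).

For algebraic models we then remove the boundedness hypothesis (Theorem 8). If the posterior is proper, an ergodic Gibbs sampler converges polynomially fast. Thus the obstruction found by Rosenthal is, apart from non-ergodicity, the only obstruction to a polynomial rate in this class. Finally, Theorem 9 gives a bound whose constants do not depend on the data.

The proofs go through a weak Poincaré inequality (Röckner and Wang, 2001; Andrieu et al., 2022). We cover the posterior by polylogarithmically many curved boxes, and deform each box into one of finitely many reference boxes while keeping a fixed fraction of its mass. This is a continuous form of the canonical paths of Jerrum and Sinclair (1989).

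The closest geometric result is the Poincaré inequality of Valette and Valette (2021) for Lebesgue measure on a bounded connected subanalytic domain. It concerns gradients rather than Markov chains, and it does not allow densities or exponentially thin cusps. Our boxes resemble the Lipschitz cells of Kurdyka and Parusiński (2006). Passing from a chain to gradients by smoothing is a known device; see Diaconis, Lebeau and Michel (2012) and Andrieu and Power (2026). The latter paper also finds sharp bounds for a cusp example of Roberts and Rosenthal (1998), on which our lower bound is modelled.

Section 2 sets up the models. Section 3 gives the rates, Section 4 treats propriety, and Section 5 treats dependence on the data. The longer proofs are in the Appendix.

## 2. The models.

A *structure* is a collection of subsets of the spaces $\mathbf R^j$ which contains the semialgebraic sets and is closed under finite unions, complements, products and projections. It is *o-minimal* if each of its subsets of $\mathbf R$ is a finite union of points and intervals. We fix an o-minimal structure and call its sets *definable*. A function is definable if its graph is. A family $(S_\sigma)$ is definable if $\{(\sigma,x):x\in S_\sigma\}$ is.

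The exponential function generates an o-minimal structure (Wilkie, 1996). Every o-minimal structure can be enlarged to one containing the antiderivatives of its continuous functions of one variable (Speissegger, 1999). So logarithms, real powers and the normal distribution function may all appear in a model. Non-constant periodic functions on the whole line may not.

We use the following standard facts (van den Dries, 1998, Chapters 3, 6 and 7).

**(F1)** A set described by a first-order formula in definable sets is definable. One can choose a point from each non-empty member of a definable family, definably in the parameter.

**(F2)** In a definable family of subsets of $\mathbf R$, the number of components is bounded. In a definable family of functions of one variable, each function is $C^1$ and monotone on the intervals between a bounded number of points. In particular, if the functions $h$ are uniformly bounded, so are the integrals $\int|h'|$.

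**(F3)** A definable set with empty interior is Lebesgue null. A definable function is defined and $C^1$ near almost every point of its domain.

**(F4)** Let $\varphi_\tau(\xi)$, for $\tau\in T$ and $\xi\in(0,1)^d$, be bounded, definable, and continuous in $\xi$. Then $T$ is a finite disjoint union of cells, over each of which $\varphi$ is jointly continuous in $(\tau,\xi)$. A bounded cell consists of the points given recursively by
$$\tau_j=(1-u_j)\,\underline\tau_j(\tau_1,\dots,\tau_{j-1})+u_j\,\overline\tau_j(\tau_1,\dots,\tau_{j-1}),\qquad 0<u_j<1, \tag{1}$$
where $\underline\tau_j\le\overline\tau_j$ are continuous and definable, and may coincide.

The Gibbs sampler is unaffected by increasing transformations of the individual coordinates. We therefore work on $\mathcal X=(0,1)^d$ unless we say otherwise. Let $\pi$ have a definable probability density $p$, extended by zero outside $\mathcal X$.

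Divide the coordinates into $n$ blocks, and let $P_i$ redraw block $i$ from its conditional distribution. Each $P_i$ is an orthogonal projection on $L^2(\pi)$. One sweep of the sampler is $P=P_1\cdots P_n$. Put
$$\mathcal E(f)=\sum_{i=1}^n\|f-P_if\|_\pi^2 .$$
The sampler is *ergodic* if $\mathcal E(f)=0$ only for $\pi$-a.e. constant $f$. This is necessary for convergence. It holds whenever $\{p>0\}$ is a connected open set, since such an $f$ is a.e. constant on each cube inside that set.

With $\|\cdot\|$ denoting total variation distance, we measure the error by
$$\beta(k)=\int\|P^k(x,\cdot)-\pi\|\,\pi(dx).$$
An initial law bounded by $M\pi$ has error at most $M\beta(k)$. Fixed starting points are also controlled. If $\beta(k)=O(k^{-\alpha})$ and $\alpha'<\alpha$, then $\sum_j2^{j\alpha'}\|P^{2^j}(x,\cdot)-\pi\|$ is $\pi$-integrable. The distance is non-increasing in $k$, so it is $O(k^{-\alpha'})$ for $\pi$-almost every $x$.

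We write $|S|$ for Lebesgue measure, and $Q(x,r)=x+(-r,r)^d$. The letters $C$ and $c$ denote positive constants that may change from line to line.

## 3. Rates of convergence.

We first reduce the problem to an inequality. The reduction is of a standard kind, and the Appendix proves the form we need.

**Proposition 1.** *There is a constant $C$, depending only on the sampler, with the following property. If $s\ge1$, $\eta\geq0$, and*
$$\mathbf{Var}_\pi(f)\le s\,\mathcal E(f)+\eta\qquad\text{whenever }0\le f\le1,$$
*then $\beta(k)\le C\,(\eta+e^{-k/(Cs)})$ for all $k$.*

A *box* is a set $B=\varphi((0,1)^d)$, where $\varphi$ is injective and $C^1$, each $\partial\varphi/\partial\xi_j$ has $\ell^1$ norm at most $2^d$, and $|\det D\varphi|$ is a positive constant. This constant equals $|B|$, and $\varphi$ carries the uniform distribution on the cube to that on $B$. A box may be very thin and curved.

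**Lemma 2.** *Let $(S_\sigma)$ be a definable family of subsets of $(0,1)^d$. There are a constant $C$ and a definable family of maps $\varphi_{\sigma,\zeta}$, each parametrizing a box in $S_\sigma$, such that for all $\sigma$:*

*(a) the points of $S_\sigma$ within $\ell^1$ distance $r$ of $\mathbf R^d\setminus S_\sigma$ have measure at most $Cr$;*

*(b) for $0<\epsilon<1/2$, at most $C\log^d(1/\epsilon)$ of these boxes cover $S_\sigma$ apart from a set of measure at most $C\epsilon$.*

We apply this to the family
$$S_{\lambda,r}=\{x: p>\lambda\text{ throughout }Q(x,r)\},\qquad \lambda>0,\quad 0<r<1 .$$
A resulting box $B\subseteq S_{\lambda,r}$ has *level* $\lambda$, *radius* $r$, and *weight* $m=\lambda|B|$. Note that $m\le\pi(B)\le1$.

For use in Section 5, we allow $p=p_y$ to belong to a definable family of non-negative functions, and treat $y$ as a further parameter. Statements are then made for those $y$ with $\int p_y=1$.

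The next lemma is the central step. Its bound does not deteriorate as the weight of the box tends to zero, and this is why the final exponent is free of the dimension.

**Lemma 3.** *(a) The boxes can be divided into $J$ classes so that the following holds, with $J$ and $C$ depending only on the family $(p_y)$. For each $y$, each $r$ and each bounded $f$, there are numbers $c_1,\dots,c_J$ such that every box $B$ for $p_y$ of radius $r$, level $\lambda$ and class $j$ satisfies*
$$\lambda\int_B(f-c_j)^2\,dx\le C\,r^{-2}\,\mathcal E(f). \tag{2}$$

*(b) For a single density with an ergodic sampler, there are $r_0\in(0,1/2)$ and $C$ such that, for $r\le r_0$, (2) holds with all the $c_j$ equal to the average of $f$ over one fixed box.*

Call $x$ *$r$-rough* if $\inf_{Q(x,r)}p<p(x)/2$, and let $\omega(r)$ be the $\pi$-probability of the $r$-rough points.

**Theorem 4.** *If $p$ is definable and the sampler is ergodic, then for $0<r\le r_0$, $0<\epsilon<1/2$ and all $k$,*
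$$\beta(k)\le C\left[\omega(r)+\epsilon+\exp\left(-\frac{k\,r^2}{C\log^{d+1}(1/(r\epsilon))}\right)\right].$$
*In particular, if $\omega(r)=O(r^\gamma)$ with $\gamma>0$, then $\beta(k)=O\big((k^{-1}\log^{d+2}k)^{\gamma/2}\big)$.*

**Proof.** Suppose $x$ is not $r$-rough and $p(x)>4\epsilon$. Let $\lambda(x)$ be the power of $2$ in $[p(x)/4,\,p(x)/2)$. Then $x\in S_{\lambda(x),r}$, and $\epsilon<\lambda(x)\le(2r)^{-d}$ because $\int p=1$.

For each power $\lambda$ of $2$ in this range, cover $S_{\lambda,r}$ by Lemma 2(b), with $\epsilon r^d$ in place of $\epsilon$. At most $C\log^{d+1}(1/(r\epsilon))$ boxes are chosen in all. Let $W$ consist of the points $x$ as above that lie in a chosen box of level $\lambda(x)$. Since $p(x)\le4\lambda(x)$,
$$\pi(W^c)\le\omega(r)+4\epsilon+\sum_\lambda4\lambda\,C\epsilon r^d\le\omega(r)+C\epsilon,\qquad p\,\mathbf 1_W\le4\sum_{B\text{ chosen}}\lambda_B\mathbf 1_B, \tag{3}$$
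where $\lambda_B$ is the level of $B$.

If $0\le f\le1$, the common value $c_1$ in Lemma 3(b) lies in $[0,1]$. Summing (2) over the chosen boxes gives
$$\mathbf{Var}_\pi(f)\le\int(f-c_1)^2d\pi\le Cr^{-2}\log^{d+1}(1/(r\epsilon))\,\mathcal E(f)+\omega(r)+C\epsilon .$$
Proposition 1 now gives the first assertion. For the second, take $\epsilon=r^\gamma$ and $r^2=Lk^{-1}\log^{d+2}k$. If the constant $L$ is large, the exponential term is at most $k^{-\gamma}$ for large $k$. ∎

No smoothness is needed to control $\omega$, because Lemma 2(a) applies to all the level sets of $p$ at once. By a *definable product distribution* on a product of open intervals, we mean one whose factors have positive, continuous, definable densities.

**Theorem 5.** *Let $\pi$ have a definable density on a product of $d$ open intervals, and let the Gibbs sampler be ergodic. Suppose that $d\pi/d\nu\in L^q(\nu)$ for some definable product distribution $\nu$ and some $1<q\le\infty$. Then for $k\ge2$,*
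$$\beta(k)\le C\left(\frac{\log^{d+2}k}{k}\right)^{\frac12\left(1-\frac1q\right)} .$$

**Proof.** Enlarge the structure to contain the distribution functions of the factors of $\nu$, and use these as coordinates. Then $\nu$ is uniform on $\mathcal X$, and $p\in L^q$ is definable.

If $x$ is $r$-rough and $\lambda<p(x)\le2\lambda$, then $Q(x,r)$ contains a point where $p<\lambda$. So $x$ is within $\ell^1$ distance $dr$ of the complement of $\{p>\lambda\}$. Apply Lemma 2(a) to these level sets, and sum over the powers $\lambda$ of $2$ below a threshold $\Lambda$. This gives
$$\omega(r)\le C\Lambda r+\pi(p>\Lambda).$$
If $q=\infty$, take $\Lambda=\|p\|_\infty$. Otherwise use $\pi(p>\Lambda)\le\Lambda^{1-q}\int p^q$, and take $\Lambda=r^{-1/q}$. In both cases $\omega(r)=O(r^{1-1/q})$, and Theorem 4 applies. ∎

The exponent is the best possible for every $q$.

**Proposition 6.** *Let $1<q\le\infty$ and $\gamma=1-1/q$. Let $p$ be proportional to $w(x_1)^{-1/q}$ on*
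$$\{0<x_1<\tfrac12,\ \ x_1<x_2<x_1+w(x_1)\},$$
*and zero elsewhere. For either choice of $w$ below, $p\in L^q$, the two-coordinate sampler is ergodic, and for large $k$,*
$$\beta(k)\ge\begin{cases}c\,k^{-\gamma/2}(\log k)^{-4},& w(x)=e^{-1/x},\\[2pt] c\,k^{-(N\gamma+1)/(2N-2)},& w(x)=x^N,\ N\ge2.\end{cases}$$

To illustrate Theorem 5, take a proper version of the prior in Rosenthal (1996):
$$\theta_i\mid\mu,A\sim N(\mu,A)\quad(1\le i\le K),\qquad\mu\sim N(0,1),\qquad A\sim IG(a,b),\quad a,b>0 .$$
Replace the normal likelihood by *any* bounded, positive, definable function of $(\theta_1,\dots,\theta_K)$.

Under $\nu$, let $\mu\sim N(0,2)$, let $A\sim IG(a/2,b/2)$, and let each $\theta_i$ have density proportional to $(1+|\theta_i|)^{-1-a/K}$. We have $1+|\theta_i|\le(1+|\mu|)(1+\sqrt A)(1+|\theta_i-\mu|/\sqrt A)$, and so
$$\frac{d\pi}{d\nu}\le C\,e^{-\mu^2/4}(1+|\mu|)^{K+a}\,(1+A^{-1/2})^{K+a}\,e^{-b/(2A)} .$$
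The right side is bounded. Hence $\beta(k)=O(k^{-1/2}(\log k)^{2+K/2})$ for every such likelihood and every blocking.

**Remark.** The constant in Theorem 5 depends on the posterior, and our proof does not evaluate it. Where a drift and minorization calculation is feasible, as it is for the normal likelihood, it gives a stronger conclusion. Theorem 5 says what holds without any such calculation.

## 4. Proper posterior distributions.

With improper or strongly dependent priors, a suitable $\nu$ may not be apparent. We now show that for most standard models one exists as soon as the posterior is proper.

Consider the structure generated by the semialgebraic sets and the real powers $x\mapsto x^a$, $x>0$. It is o-minimal, and each of its functions of one variable is bounded by a polynomial near $+\infty$ (Miller, 1994). Call a function on a product of open intervals *algebraic* if it is a finite sum
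$$\sum_j g_j\,e^{-U_j},\qquad g_j\ge0,\quad U_j\ge0, \tag{4}$$
with all $g_j$ and $U_j$ definable in this structure. A semialgebraic change of each coordinate carries the state space to $\mathcal X$ and preserves this form.

The unnormalized posterior in Rosenthal (1996) is algebraic when $b\ge0$. The class is closed under sums and products. It therefore contains every finite hierarchy of normal, Student, Laplace, gamma, inverse gamma, beta, Wishart and uniform distributions with fixed shape parameters and semialgebraic links. Finite mixtures, semialgebraic truncations and improper power priors are allowed.

Take one term $ge^{-U}$ on $\mathcal X$, and apply Lemma 2 to the sets $\{g>\lambda,\ U<u\}$. Let $v(\lambda,u)$ be the supremum of the volumes of the resulting boxes, or zero if there are none. The volume of a box is a Jacobian determinant. So $v$ is definable in the same structure, although the volumes of the sets themselves need not be.

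**Lemma 7.** *The following are equivalent.*

*(a) $\int ge^{-U}<\infty$.*

*(b) For every $u$, $\lambda\,v(\lambda,u)\to0$ as $\lambda\to\infty$.*

*(c) For some integer $M\ge1$, $v(\lambda,\lambda^{1/M})\le\lambda^{-1-1/M}$ for all large $\lambda$.*

*If (c) holds, then $ge^{-U}\in L^q$ for $1\le q<1+1/M$.*

Applying this to each term of (4), and then using Theorem 5, we obtain the following.

**Theorem 8.** *Suppose that the posterior density is algebraic and proper. More generally, suppose that it is definable and is bounded by an integrable algebraic function. If the Gibbs sampler is ergodic, then $\beta(k)=O(k^{-\alpha})$ for some $\alpha>0$. One may take any $\alpha<1/(2M+2)$, where $M$ is the largest of the integers supplied by Lemma 7(c) for the separate terms.*

**Remarks.**

(*i*) Put $t_-=\max(-t,0)$. The logistic function is within constant factors of $e^{-t_-}$, and the normal distribution function is within constant factors of $(1+t_-)^{-1}e^{-t_-^2/2}$. So propriety also suffices when logit or probit observations are added. With a proper algebraic prior, any bounded definable likelihood is allowed.

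(*ii*) No single $\alpha$ works for all proper algebraic models. To see this, take $w(x)=x^N$ in Proposition 6, with $q$ near $1$ and $N$ large.

(*iii*) Suppose the $g_j$ and $U_j$ are semialgebraic, and they and their domain are given by formulas with rational coefficients. The proof of Lemma 2 then produces a first-order formula for $v$. Its only unspecified ingredients are bounds on the sizes of certain finite sets, and these can be found by trial using the decision procedure of Tarski (1951). That procedure also decides (b), and decides (c) for each $M$. Thus an algorithm decides propriety and, in the proper case, returns an exponent valid for every ergodic blocking. No integral has to be evaluated.

(*iv*) When $U=0$ and $g$ is semialgebraic, the passage from $L^1$ to $L^q$ also follows from the volume asymptotics of Comte, Lion and Rolin (2000).

## 5. Dependence on the data.

The constant in Theorem 5 cannot be uniform in the data, since the data may create two modes separated by a deep valley. We show that, apart from roughness, boundedly many such bottlenecks account for all of the non-uniformity.

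Let $(p_y)$ be a definable family on $\mathcal X$. The vector $y$ may contain the data, the hyperparameters and a free normalizing constant. It may also contain the sample size, if the data enter through a fixed number of summary statistics. Write $\pi_y$ and $\omega_y$ for the corresponding objects. Let $\overline{\mathcal L}_k$ be the law of the sampler at a time chosen uniformly from $\{0,\dots,k-1\}$. Ergodicity is not assumed in this section.

**Theorem 9.** *There are $J$ and $C$, depending only on the family, with the following property. For every $y$ with $\int p_y=1$ and all $r,\epsilon\in(0,1/2)$, there is a partition $W_0,\dots,W_J$ of $\mathcal X$ such that, for every $k\ge1$ and every initial law bounded by $M\pi_y$,*
$$\Big\|\overline{\mathcal L}_k-\sum_j\overline{\mathcal L}_k(W_j)\,\pi_y(\cdot\mid W_j)\Big\|\le M\big(\omega_y(r)+C\epsilon\big)+C\left(\frac{M\log^{d+1}(1/(r\epsilon))}{k\,r^2}\right)^{1/2}.$$
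*Sets of probability zero are omitted from the sum.*

**Proof.** Choose the boxes and the set $W$ as in the proof of Theorem 4. The constants there come from Lemma 2, so they are uniform in $y$. Put $W_0=W^c$. Assign each $x\in W$ to $W_j$, where $j$ is the class of the first chosen box of level $\lambda(x)$ containing $x$. By Lemma 3(a), for bounded $f$,
$$\sum_{j\ge1}\inf_{c}\int_{W_j}(f-c)^2d\pi_y\le Cr^{-2}\log^{d+1}(1/(r\epsilon))\,\mathcal E(f). \tag{5}$$

Let $g\le M$ be the initial density relative to $\pi_y$. Then $\overline{\mathcal L}_k$ has density $\overline g=k^{-1}\sum_{i<k}(P^*)^ig\le M$. Convexity of $\mathcal E$ and inequality (6) of the Appendix give $\mathcal E(\overline g)\le n^2\|g\|_{\pi_y}^2/k\le n^2M/k$.

The mixture in the statement has as its density the conditional expectation of $\overline g$ given the partition. On $W_0$ this differs from $\overline g$ by at most $M$, and (3) bounds $\pi_y(W_0)$. Off $W_0$, apply (5) and the Cauchy-Schwarz inequality. ∎

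For a smooth model with $N$ observations, the second derivatives of the log-posterior are typically of order $N$. Local equilibrium is then reached in $N$ sweeps, up to logarithms, with no assumption of identifiability or asymptotic normality.

**Corollary 10.** *In Theorem 9, suppose that $\log p_y$ is $C^2$ on $\mathcal X$, with second derivatives bounded by $N\ge1$. Suppose also that the points within $N^{-1/2}$ of the boundary have $\pi_y$-probability at most $\epsilon$. Then, for a suitable $r$, the distance in Theorem 9 is at most $CM\epsilon$ whenever $k\ge\epsilon^{-2}N\log^{d+3}(N/\epsilon)$.*

**Proof.** Put $h=N^{-1/2}$ and $H(x)=h\,|\nabla\log p_y(x)|_1$. Consider the points $x$ with $Q(x,h)\subseteq\mathcal X$. By Taylor's formula, $p_y\ge c\,e^{H(x)/2}p_y(x)$ on a fraction $4^{-d}$ of $Q(x,h)$. Hence $e^{H(x)/2}p_y(x)$ is at most $C$ times the average of $p_y$ over $Q(x,h)$, and its integral over these $x$ is at most $C$.

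So, outside a set of probability $C\epsilon$, we have $Q(x,h)\subseteq\mathcal X$ and $H(x)\le2\log(1/\epsilon)$. By Taylor's formula again, such points are not $r$-rough for $r=c\,h/\log(1/\epsilon)$ with $c$ small. Thus $\omega_y(r)\le C\epsilon$, and Theorem 9 gives the result. ∎

## 6. Appendix: Proofs of the auxiliary results.

**Proof of Proposition 1.** Let $f_0=f,f_1,\dots,f_n=Pf$ be obtained by applying the $n$ projections in turn. Then $\|f\|_\pi^2-\|Pf\|_\pi^2=\sum_l\|f_l-f_{l-1}\|_\pi^2$. The range of each $P_i$ contains some $f_j$, so $\|f-P_if\|_\pi\le\sum_l\|f_l-f_{l-1}\|_\pi$. Therefore
$$\mathcal E(f)\le n^2\big(\|f\|_\pi^2-\|Pf\|_\pi^2\big), \tag{6}$$
and the same holds for $P^*=P_n\cdots P_1$.

For $0\le f\le1$, the hypothesis gives $\mathbf{Var}_\pi(Pf)-\eta\le(1-\frac1{n^2s})(\mathbf{Var}_\pi(f)-\eta)$. So $P^kf$, and likewise $(P^*)^kf$, has variance at most $b_k=\eta+e^{-k/(n^2s)}$. If a law $\mu$ has density $g\le M$ relative to $\pi$, then for every measurable $S$,
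$$|\mu P^{2k}(S)-\pi(S)|=|\mathbf{Cov}_\pi((P^*)^kg,\,P^k\mathbf 1_S)|\le Mb_k. \tag{7}$$

We pass to fixed starting points. Every block is redrawn from a density, so for $\pi$-a.e. $x$ the law $P(x,\cdot)$ has a density $\kappa(x,\cdot)$ relative to $\pi$. Fix $M$ so large that $D=\{x:\int\min(\kappa(x,z),M)\,\pi(dz)\ge\frac12\}$ has positive probability. Put
$$G(x,dz)=\mathbf 1_D(x)\min(\kappa(x,z),M)\,\pi(dz),\qquad R=P-G .$$
Both kernels lie between $0$ and $P$, so both are contractions on $L^2(\pi)$.

For $0\le f\le1$ we have $\|Rf\|_\pi^2+\|Gf\|_\pi^2\le\|Pf\|_\pi^2$. We also have $\pi(f)\|G1\|_\pi\le\|Gf\|_\pi+\mathbf{Var}_\pi(f)^{1/2}$, with $G1\ne0$. Together with (6), these give
$$\|f\|_\pi^2\le C\big(\mathbf{Var}_\pi(f)+\|Gf\|_\pi^2\big)\le Cs\big(\|f\|_\pi^2-\|Rf\|_\pi^2\big)+C\eta .$$
The same holds for the adjoints. Iterating from $f=1$, we find
$$\pi(R^{2k}1)=\langle (R^*)^k1,R^k1\rangle_\pi\le C\eta+e^{-k/(Cs)}.$$

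Finally, $P^{4k}=\sum_{j<2k}R^jG\,P^{4k-j-1}+R^{2k}P^{2k}$. Each measure $R^jG(x,\cdot)$ has density at most $2M$ times its total mass. By (7),
$$\|P^{4k}(x,\cdot)-\pi\|\le2Mb_k+R^{2k}1(x).$$
Integrate over $x$, and use the monotonicity of $\beta$. ∎

**Proof of Lemma 2.** Let $\rho(x)$ be the $\ell^1$ distance from $x$ to $\mathbf R^d\setminus S_\sigma$. Then $\rho\le1/2$, and $\rho>0$ a.e. on $S_\sigma$ by (F3). For $w>0$, a coordinate $i$ and a sign $\iota$, put
$$Z=\{z:\ \rho(z+te_i)=w+\iota t\text{ for all }t\text{ near }0\}.$$
A line in the direction $e_i$ meets $Z$ in isolated points. By (F2), their number is bounded uniformly in the line, in $\sigma$ and in $w$.

Write $x=(u,x_i)$, where $u$ lists the other coordinates. Let $h(u)$ be the $j$-th smallest $x_i$ with $(u,x_i)\in Z$. Let $D$ be the open set of $u$ near which $h$ is defined and $C^1$. By (F3), it omits only a null part of the domain of $h$.

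For $u\in D$ and $u'$ near $u$, we have $\rho(u,h(u'))=w+\iota(h(u')-h(u))$ and $\rho(u',h(u'))=w$. Since $\rho$ is $1$-Lipschitz, $|h(u')-h(u)|\le|u'-u|_1$. So the partial derivatives of $h$ are bounded by $1$. Call
$$\{(u,x_i):\ u\in D,\ |x_i-h(u)|<w\}$$
a *slab of width $w$*. It lies in $S_\sigma$, because $\rho=w$ on $Z$. Its volume is at most $2w$, and there are boundedly many slabs of each width.

We claim that the slabs whose widths are powers of $\kappa=1-\frac1{3d}$ cover almost all of $S_\sigma$. Suppose $\rho(x)>0$, and let $x'$ be a nearest point of the closure of the complement. Choose $i$ with $|x_i-x_i'|\ge\rho(x)/d$. Moving $x_i$ a distance $t\le\rho(x)/d$ towards $x_i'$ lowers $\rho$ by exactly $t$.

Let $w$ be the largest power of $\kappa$ strictly below $\rho(x)$. Then $t=\rho(x)-w$ satisfies $0<t\le\rho(x)/(3d)<w$, and the moved point lies in one of the sets $Z$. Thus $x$ lies in a slab of width $w<\rho(x)$, unless $u$ belongs to one of countably many null sets.

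The slabs with widths $\kappa^l<r$ have total volume at most $Cr$. This proves (a). It also shows that $C\log(1/\epsilon)$ slabs cover $S_\sigma$ apart from measure $C\epsilon$.

For (b) we use induction on $d$. When $d=1$ the slabs are intervals, and hence boxes. When $d>1$, the sets $D$ form a definable family with parameters $(\sigma,w,i,\iota,j)$, where $w$ ranges over all positive reals. For each map $\psi$ supplied by the induction hypothesis for $D$, put
$$\varphi(\xi',\xi_d)=\big(\psi(\xi'),\ h(\psi(\xi'))+w(2\xi_d-1)\big),$$
with the last entry placed in coordinate $i$. These maps form a definable family. Each is injective and $C^1$, with $|\det D\varphi|=2w|\det D\psi|$. The bound on the partial derivatives at most doubles.

Cover the base $D$ of each of the $C\log(1/\epsilon)$ slabs by $C\log^{d-1}(1/\epsilon)$ boxes, apart from measure $C\epsilon$. The additional uncovered volume is at most $C\epsilon\sum_l\kappa^l\le C\epsilon$. ∎

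The proof of Lemma 3 needs two preparations.

**Lemma 11.** *For bounded $f$ and $r>0$, there is a smooth $F$ on $\mathbf R^d$ such that for all $\lambda>0$,*
$$\lambda\int_{S_{\lambda,r}}\big(r^2|\nabla F|^2+(f-F)^2\big)\,dx\le C\,\mathcal E(f),$$
*where $C$ depends only on $d$.*

**Proof.** Put $e=\sum_i(f-P_if)^2$. The function $P_if$ does not depend on block $i$. So the inequality of Efron and Stein (1981), for the uniform distribution on a cube $Q\subseteq\{p>0\}$, gives
$$\int_Q\int_Q(f(x)-f(x'))^2\,dx\,dx'\le2|Q|\int_Qe .$$

Extend $f$ by zero, and put $h=r/3$. Let $F$ be the convolution of $f$ with a fixed smooth probability density, rescaled to have support in $Q(0,h)$. The gradient of this density integrates to zero. Hence the integrand in the lemma is at most
$$Ch^{-d}\int_{Q(x,h)}(f(x)-f(x'))^2dx' .$$

If $x\in S_{\lambda,r}$ and $x',z\in Q(x,h)$, then both $x$ and $x'$ lie in $Q(z,2h)\subseteq\{p>\lambda\}$. Average over $z$, and apply the first display to $Q(z,2h)$. The integral in the lemma is then at most
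$$Ch^{-d}\int_{\{z:\,Q(z,2h)\subseteq\{p>\lambda\}\}}\int_{Q(z,2h)}e(x)\,dx\,dz\le C\int_{\{p>\lambda\}}e\le C\,\mathcal E(f)/\lambda .\qquad∎$$

Below, $\|\cdot\|_2$ is the norm of $L^2((0,1)^d,d\xi)$.

**Lemma 12.** *Consider a definable family of continuous maps $\Phi:[0,1]\times(0,1)^d\to\mathcal X$, such that each $\Phi_t=\Phi(t,\cdot)$ parametrizes a box. There is a constant $C$ such that, for every member of the family and every smooth $F$ on $\mathbf R^d$,*
$$\|F\circ\Phi_1-F\circ\Phi_0\|_2\le C\sup_t\big\|\,|\nabla F|\circ\Phi_t\big\|_2 .$$

**Proof.** Let $O$ be the open set of $(t,\xi)$ near which $\Phi$ is $C^1$. It has full measure. Let $V(t)\in[0,\infty]$ be the supremum of $|\partial_t\Phi(t,\xi)|$ over the $\xi$ with $(t,\xi)\in O$. We bound $\int V$ by following a nearly fastest point, as in the parametrization argument of Pila and Wilkie (2006).

For $L\ge1$, use (F1) to choose $\xi(t)$ with $(t,\xi(t))\in O$ and $|\partial_t\Phi(t,\xi(t))|\ge\frac12\min(V(t),L)$. The choice is definable in $t$, in $L$ and in the parameters of the family. For all but finitely many $t$, the chain rule and the derivative bound for boxes give
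$$\tfrac12\min(V(t),L)\le\Big|\frac d{dt}\Phi(t,\xi(t))\Big|+C\,|\xi'(t)| .$$
Both curves on the right stay in the unit cube. By (F2), the integral of the right side is bounded, uniformly in $L$ and over the family. Letting $L\to\infty$ gives $\int_0^1V\le C$.

For each $\xi$, the coordinates of $t\mapsto\Phi(t,\xi)$ are continuous, piecewise $C^1$ and piecewise monotone. Hence they are absolutely continuous. So for a.e. $\xi$,
$$|F(\Phi_1(\xi))-F(\Phi_0(\xi))|\le\int_0^1V(t)\,|\nabla F|(\Phi_t(\xi))\,dt .$$
Minkowski's integral inequality completes the proof. ∎

**Proof of Lemma 3.** Index the boxes by $\tau=(y,r,m,\zeta)$, in this order. Here $m$ is the weight, and $\zeta$ collects the level and the remaining parameters. The weight is a definable function of the other parameters, so the index set $T$ is definable.

Discard the indices with $m>1$, which do not occur when $\int p_y=1$. After semialgebraic changes of $y$ and $\zeta$, we may assume that $T$ is bounded. Divide $T$ into cells as in (F4). These cells are the classes.

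Fix $y$, $r$ and $f$, and take $F$ from Lemma 11. A box $B'$ of level $\lambda'$ and radius at least $r$ lies in $S_{\lambda',r}$. If it has weight $m'$ and parametrization $\varphi'$, a change of variables gives
$$r^2\big\|\,|\nabla F|\circ\varphi'\big\|_2^2+\|(f-F)\circ\varphi'\|_2^2\le C\,\mathcal E(f)/m' . \tag{8}$$
Write $f_{B'}$ for the Lebesgue average of $f$ over $B'$. The Poincaré inequality of the unit cube, applied to $F\circ\varphi'$, combines with (8) to give
$$\|f\circ\varphi'-f_{B'}\|_2^2\le C\,\mathcal E(f)/(r^2m'). \tag{9}$$

Now take a definable family of continuous paths in the cells. Suppose that one of them leads from $\varphi$, of radius $r$ and weight $m$, to $\varphi'$. Suppose also that along it $y$ is fixed, the radius is at least $r$, and the weight is at least $cm$. Then Lemma 12 and (8) give
$$\|f\circ\varphi-f\circ\varphi'\|_2^2\le C\,\mathcal E(f)/(r^2m). \tag{10}$$
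The left side of (2) equals $m\|f\circ\varphi-c_j\|_2^2$. So it remains to construct the paths.

(a) In the coordinates (1), hold fixed the $u_j$ that determine $y$ and $r$. Move all the other $u_j$ linearly to $1/2$. The final box $B'$ depends only on $y$, $r$ and the cell.

Let $\underline m(y,r)\le\overline m(y,r)$ be the limits of the coordinate $m$ in this cell. Weights are positive, so $\underline m\ge0$. Along the path, the weight moves linearly from $m$ to
$$m^*(y,r)=\tfrac12(\underline m+\overline m)\ge\tfrac12\overline m\ge\tfrac12m .$$
Hence (9) and (10) give (2), with $c_j=f_{B'}$.

(b) Now $y$ is absent, and the first coordinate is $r$. By (F2) we can choose $r_0$ so small that every cell containing a point with $r\le r_0$ has two properties. Its first coordinate takes all values in $(0,r_0]$, and its function $m^*(r)$ is monotone there.

After following the path in (a), raise the radius to $r_0$, keeping the other $u_j$ equal to $1/2$. The weight stays at least $\min(m^*(r),m^*(r_0))$. This is at least $cm$, because $m^*(r)\ge m/2$, $m\le1$ and $m^*(r_0)>0$. So (10) holds for the whole path.

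The final box now depends only on the cell. There are finitely many of these final boxes. By (9), used with $r_0$ in place of $r$, each satisfies
$$\|f\circ\varphi'-f_{B'}\|_2^2\le C\,\mathcal E(f). \tag{11}$$
Since $r^2m\le1$, it suffices to prove $(f_{B'}-f_{B''})^2\le C\,\mathcal E(f)$ for any two final boxes.

Suppose this fails. Then there are bounded $f_l$ with average $0$ on $B'$, average $1$ on $B''$, and $\mathcal E(f_l)\to0$. By (11), $f_l\to0$ in $L^2(B')$ and $f_l\to1$ in $L^2(B'')$. Truncating $f_l$ to $[0,1]$ preserves these limits. It does not increase $\mathcal E$, which is a sum of expected conditional variances.

A subsequence of the truncated functions has a weak-$*$ limit $f$ in $L^\infty(\mathcal X)$, and the convergence is also weak in $L^2(\pi)$. By lower semicontinuity, $\mathcal E(f)=0$. But $f=0$ on $B'$ and $f=1$ on $B''$, and both boxes have positive probability. This contradicts ergodicity. ∎

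**Proof of Proposition 6.** Integrating over $x_2$ shows that $p\in L^q$, and that $x_1$ has density proportional to $w^\gamma$. The set $\{p>0\}$ is connected and open, so the sampler is ergodic.

For small $t$, put $\delta=t^2$ in the first case and $\delta=t$ in the second. In both cases $w(t+2\delta)\le Cw(t)=o(\delta)$. Moreover $\pi(x_1<t)$ and $\pi(x_1<t+2\delta)$ are both of exact order $m=\delta\,w(t)^\gamma$.

Let $f(x_1)$ equal $1$ up to $t$, fall linearly to $0$ at $t+\delta$, and vanish beyond. Then $P_2f=f$. Given $x_2$, the conditional variance of $f$ is zero unless $x_2<t+2\delta$. In that case $x_1$ is confined to an interval of length at most $Cw(t)$. Hence $\|f-P_1f\|_\pi^2\le C(w(t)/\delta)^2m$.

The operator $P_2P_1P_2$ is self-adjoint with spectrum in $[0,1]$, and $1-z^k\le k(1-z)$ on that interval. Therefore
$$\langle f,P^kf\rangle_\pi=\langle f,(P_2P_1P_2)^kf\rangle_\pi\ge\|f\|_\pi^2-k\|f-P_1f\|_\pi^2 .$$
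Also $\|f\|_\pi^2\ge cm$, $\pi(f)^2=O(m^2)$, and $\beta(k)\ge\langle f,P^kf\rangle_\pi-\pi(f)^2$. So $\beta(k)\ge cm$ when $k=c'(\delta/w(t))^2$, for a small constant $c'$.

In the first case, $t$ then has order $1/\log k$, and $m$ has order $t^{2+2\gamma}k^{-\gamma/2}$. In the second, $t$ has order $k^{-1/(2N-2)}$, and $m=t^{N\gamma+1}$. ∎

**Proof of Lemma 7.** Write $S(\lambda,u)=\{g>\lambda,\ U<u\}$. If (a) holds, then
$$\lambda\,v(\lambda,u)\le\lambda|S(\lambda,u)|\le e^u\int_{\{g>\lambda\}}ge^{-U}\longrightarrow0 ,$$
which is (b).

Suppose (b) holds. For $u\ge1$, put
$$\Lambda(u)=\inf\{\Lambda\ge1:\ \lambda\,v(\lambda,u)\le1/u\text{ for all }\lambda\ge\Lambda\}.$$
This is finite, and is definable in the structure of Section 4. So $\Lambda(u)<u^M$ for some integer $M\ge1$ and all large $u$. Taking $u=\lambda^{1/M}$ gives (c).

Suppose (c) holds. Lemma 2(b), with $\epsilon=\lambda^{-2}$, gives $|S(\lambda,\lambda^{1/M})|\le C\lambda^{-1-1/M}\log^d\lambda$ for large $\lambda$. Split the set $\{\lambda<g\le2\lambda\}$ according to whether $U<\lambda^{1/M}$. Since $U\ge0$,
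$$\int_{\{\lambda<g\le2\lambda\}}(ge^{-U})^q\le(2\lambda)^q\Big(C\lambda^{-1-1/M}\log^d\lambda+e^{-q\lambda^{1/M}}\Big).$$
This is summable over the large powers $\lambda$ of $2$ when $q<1+1/M$. On the rest of $\mathcal X$, the integrand is bounded. This proves the last assertion, and the case $q=1$ is (a). ∎
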